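\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\no}{\mathit{not}\ }
\newcommand{\ar}{\leftarrow}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\void}{\mathit{void}}

\title{On the power of logic programs that are\\ consistent by construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{component} is a finite ground normal logic program with designated input and output atoms. An \emph{assembly} consists of copies of components, where each input is either a constant or is linked to one output literal of an arbitrary copy. A finite library of components is \emph{consistent by construction} if all of its assemblies have stable models. We determine exactly which search problems such libraries can express. For every total NP search problem we build a single component that is consistent by construction, and such that finding stable models of its assemblies is polynomial-time equivalent to solving lists of instances of the problem. Conversely, every finite library that is consistent by construction defines a problem of this form. It follows that every polynomial-time recognizable class of consistent programs can be compiled into the assemblies of one such component. It also follows that there are such components whose search problems are complete for PLS, PPA or PPAD, or are equivalent to factoring. Finally, consistency by construction is undecidable, indeed $\Pi^0_1$-complete, already for one component. The main tool is a theorem, based on linear codes and on Rado's transversal theorem, which shows that feedback through badly wired groups of inputs can always be resolved.
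\end{abstract}

\section{Introduction}

A logic program may have no stable models \citep{GL88}, and the cause lies in cycles that contain an odd number of negations \citep{Fag94}. \citet{Cos06} analyzed how such cycles are rescued by their \emph{handles}, the literals that connect them to the rest of the program. She closed with several proposals, two of which concern us here. The first is to find classes of programs that are consistent by construction, at the price of some expressive power. The second is to pass from cycles to \emph{components}, which are developed separately and then connected through their handles to form a Component Graph.

Together, these proposals suggest looking for a finite stock of components that a programmer may copy and connect at will, without ever producing an inconsistent program. Two questions arise. How much expressive power does this guarantee cost? Can the libraries that provide it be recognized, for instance by a condition on their cycles and handles?

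We answer both questions. As in Costantini's canonical programs, a connection consists of a single literal. Nothing else is required of it: connections are untyped, may be negated and may form cycles, and an output may be used any number of times.

Our main result (Theorem~\ref{main}) associates with every NP search problem $Q$ one component $\CC_Q$. Every instance of $Q$ is represented by an assembly of copies of $\CC_Q$. In the other direction, a stable model of \emph{any} assembly of $\CC_Q$ can be computed in polynomial time from solutions to a list of instances of $Q$. Hence $\CC_Q$ is consistent by construction if and only if $Q$ is total, that is, belongs to the class TFNP of \citet{MP91}. So the guarantee costs no expressive power beyond totality itself, and no algorithm recognizes the libraries that provide it.

One would expect the opposite. A component with this guarantee cannot have an output atom that is forced to be true by one input and forced to be false by another (Proposition~\ref{forced}). In particular it cannot be a conjunction gate, or even a wire. Moreover, a copy does not know where its inputs come from.

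We spread the state of a copy over many output atoms by means of a linear code. A group of inputs that is wired almost correctly to one copy then behaves like a channel. Any other wiring is too weak to cause an inconsistency (Theorem~\ref{untangle}). The channels form rings of copies. Around each ring we run a cycle of negations, whose handles become active if the ring is malformed. A well-formed ring of odd length has no active handle, and its only way to be consistent is to solve an instance of $Q$.

It is useful to compare this with earlier work. Programs that are allowed to be inconsistent express all NP search problems \citep{MR03}. \citet{PY97} showed that absence of odd cycles is the best guarantee that the dependency graph alone can give. They also showed that consistency on all databases is undecidable for programs with variables. Such programs can inspect the structure of their data, which our ground copies cannot do directly. Consistency under addition of facts is decidable for ground programs \citep{AFW14}. Our components are essentially the modules of \citet{OJ08}, and cyclic networks of deterministic gates were studied by \citet{MS92}. Known structural guarantees can already make the search for a stable model PPAD-complete, as for kernels in perfect graphs \citep{Csa26}.

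The closest result that we know is the PPAD-completeness of \textsc{Pure-Circuit} \citep{DFHM24}. There, two nondeterministic three-valued gates can be wired arbitrarily, and a solution exists by Brouwer's theorem. Theorem~\ref{main} provides one Boolean gate of this kind for every total problem, whatever the reason for its totality. Universality results of a similar flavor, for other formalisms, are due to \citet{FV98} and \citet{Lar25}. We borrow the computation tableau from \citet{Coo71} and coset coding from \citet{OW84}. The idea that a damaged codeword should carry either the original message or an unrelated one is that of non-malleable codes \citep{DPW18,AGMPP15}. Those codes give a probabilistic guarantee, whereas we need an exact solution of an arbitrarily large cyclic system.

\section{Preliminary Definitions}

\subsection{Stable models}

A \emph{program} is a finite set of ground rules $a \ar b_1,\dots,b_m,\no c_1,\dots,\no c_n$. Given a set $M$ of atoms, the reduct $\Pi^M$ is obtained from $\Pi$ by dropping the rules with some $c_i\in M$ and erasing the remaining negative literals. The set $M$ is a \emph{stable model} if it is the least model of $\Pi^M$. A program is \emph{consistent} if it has a stable model. A model is \emph{supported} if each of its atoms is the head of a rule with a true body. If a program has no cycle of positive dependencies, then its stable models are exactly its supported models \citep{Fag94}.

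\subsection{Search problems}

An \emph{NP search problem} $Q$ is given by a polynomial-time machine that checks whether a binary string $y$ is a solution of an instance $x$, together with polynomials that bound its running time and the length of solutions. It is \emph{total} if every instance has a solution. TFNP is the class of total NP search problems.

A total problem $Q$ \emph{reduces} to a total problem $Q'$ if there are polynomial-time functions $f,g$ such that $g(x,y)$ solves $x$ whenever $y$ solves the instance $f(x)$ of $Q'$. Two problems are \emph{equivalent} if each reduces to the other. We write $Q^*$ for the problem of solving every instance in a given finite list of instances of $Q$.

\subsection{Tools from combinatorics}
\label{tools}

We use the theorem of \citet{Rad42} in the following form. Let $U_1,\dots,U_q$ be subspaces of a vector space. If $\dim\sum_{i\in H}U_i\ge |H|$ for every $H\subseteq\{1,\dots,q\}$, then there are linearly independent vectors $\varphi_1\in U_1,\dots,\varphi_q\in U_q$.

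Over the two-element field $\F$, such vectors can be found in polynomial time by matroid intersection. Likewise, an integer-valued submodular set function that can be evaluated in polynomial time can be minimized in polynomial time. For both facts see \citet[Chapters 41 and 45]{Sch03}.

We also use the elementary fact that a loopless digraph with all out-degrees at most one can be properly colored with three colors in polynomial time.

\section{Components and Handles}

In this section we say how components are connected, and we show how demanding it is to require that every way of connecting them be consistent.

\begin{definition}
A \emph{component} is a triple $\CC=\langle P,I,O\rangle$, where $P$ is a program, $I$ and $O$ are disjoint finite sets of atoms, and no atom of $I$ is the head of a rule of $P$. The atoms in $I$ are the \emph{inputs}, and those in $O$ are the \emph{outputs}. We say that $\CC$ \emph{can answer} $X\subseteq I$ with $Y\subseteq O$ if $P$, together with the atoms of $X$ as facts, has a stable model $M$ with $M\cap O=Y$.
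\end{definition}

Inputs and outputs correspond to the incoming handles and the out-handles of \citet{Cos06}.

\begin{definition}
A \emph{library} is a finite set of components. An \emph{assembly} of a library consists of finitely many copies of its members, over pairwise disjoint sets of atoms, together with at most one \emph{link} for each input $i$ of each copy. A link is a rule of one of the forms
\[
i\ar o \qquad\qquad i\ar\no o \qquad\qquad i\ar
\]
where $o$ is an output of any copy, possibly the same one. A library, or a single component, is \emph{consistent by construction} if all of its assemblies are consistent.
\end{definition}

Take for instance the following even cycle, with inputs $h_1,h_2$ and output $a$:
\[
a\ar\no b,\no h_1 \qquad\qquad b\ar\no a,\no h_2 .
\]
It can answer every set of inputs. However, the links $h_1\ar a$ and $h_2\ar\no a$ make it inconsistent. This is an instance of a general obstacle.

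\begin{proposition}
\label{forced}
Suppose that an output $o$ of $\CC$ belongs to every answer to $X$ and to no answer to $X'$. Then $\CC$ has an inconsistent assembly with one copy.
\end{proposition}

\begin{proof}
Use the link $i\ar$ for $i\in X\cap X'$, the link $i\ar o$ for $i\in X'\setminus X$, and the link $i\ar\no o$ for $i\in X\setminus X'$. A stable model $M$ of this assembly remains stable if the links are replaced by the facts $M\cap I$. Thus $M\cap O$ is an answer to $M\cap I$. If $o\in M$ then $M\cap I=X'$, and if $o\notin M$ then $M\cap I=X$. Both cases contradict the hypothesis.
\end{proof}

We will specify components by listing their answers. Given $R\subseteq 2^I\times 2^O$, let $\CC(R)$ be the component with inputs $I$, outputs $O$, and the following rules, in which $f$ and the barred atoms are new:
\[
\begin{array}{ll}
o\ar\no \bar o & \text{for } o\in O,\\
\bar a\ar\no a & \text{for } a\in I\cup O,\\
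f\ar\no f,\ \{\no\bar a : a\in X\cup Y\},\ \{\no a : a\in (I\cup O)\setminus(X\cup Y)\} & \text{for } (X,Y)\notin R.
\end{array}
\]
Thus there is an even cycle for each output, and an odd cycle for each forbidden pair.

\begin{lemma}
\label{relation}
The stable models of an assembly of $\CC(R)$ correspond one-to-one to the choices of a set $Y_v\subseteq O$ for each copy $v$ such that $(X_v,Y_v)\in R$ for all $v$. Here $X_v$ is the set of inputs of $v$ that have a link whose body is true under the chosen outputs.
\end{lemma}

\begin{proof}
The only positive dependencies are those of inputs on outputs, so the stable models are the supported models. In a supported model every copy of $f$ is false, $\bar a$ is true exactly when $a$ is false, and the true inputs of $v$ are those in $X_v$. Such a model is therefore determined by the sets $Y_v$. Conversely, the interpretation determined in this way by arbitrary sets $Y_v$ supports all of its atoms and satisfies all rules except possibly those for $f$. It satisfies these exactly when every pair $(X_v,Y_v)$ is in $R$.
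\end{proof}

\section{Ports and codes}

By Proposition~\ref{forced}, information cannot be passed through individual handles. We pass it through groups of handles, using the code described below. We write $[n]$ for $\{1,\dots,n\}$, and $c(j)$ for the $j$-th bit of a word $c$.

\begin{lemma}
\label{code}
Given $k$, one can compute a multiple $n$ of $30$, an integer $\ell\ge1$, a linear code $K\subseteq\F^n$ and a surjective linear map $\mu:K\to\F^k$, with kernel $K_0$, such that the following hold.
\begin{enumerate}
\item[(K1)] Every nonzero word of $K$ has more than $n/5$ nonzero bits.
\item[(K2)] The projection of $K_0$ onto any set of at most $2\ell+3$ positions is surjective.
\item[(K3)] For every $J\subseteq[n]$ with $|J|=n/30$ and every map $\pi:J\to[n]\setminus J$, the space
\[
\{c'\in K : \text{there is } c\in K \text{ with } c'(j)=c(\pi(j)) \text{ for all } j\in J\}
\]
has dimension at most $\ell$.
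\end{enumerate}
\end{lemma}

\begin{proof}
The conditions are decidable, so it suffices to show that they can be met. Let $n$ be a large multiple of $30$, let $\ell=\lceil 2\log_2 n\rceil$ and let $r=\lfloor\sqrt n\rfloor$. Choose $g_1,\dots,g_n\in\F^r$ independently and uniformly at random. Let $K$ consist of the words $(g_1\cdot a,\dots,g_n\cdot a)$ with $a\in\F^r$.

For $a\ne0$ the corresponding word is uniformly distributed. By Hoeffding's inequality, the probability that some $a\ne0$ gives a word of weight at most $n/5$ is at most $2^re^{-0.18n}$. Outside this event (K1) holds and a word determines its vector $a$. We let $\mu$ return the first $k$ coordinates of $a$.

If (K2) fails, then some nonempty set of at most $2\ell+3$ of the $g_j$ has a sum that vanishes in the last $r-k$ coordinates. This has probability at most $(n+1)^{2\ell+3}2^{k-r}$.

If (K3) fails, then there are $J$, $\pi$, vectors $a_1,\dots,a_\ell$ and linearly independent vectors $a'_1,\dots,a'_\ell$ such that $g_j\cdot a'_i=g_{\pi(j)}\cdot a_i$ for all $j\in J$ and $i\le\ell$. Fix these data and condition on the $g_j$ with $j\notin J$. The equations then hold with probability $2^{-\ell n/30}\le n^{-n/15}$. There are at most $2^n n^{n/30}2^{2r\ell}$ choices of the data.

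All three failure probabilities tend to zero as $n$ grows.
\end{proof}

Taking $c=0$ in (K3), we see that the words of $K$ that vanish on a given set of at least $n/30$ positions form a space of dimension at most $\ell$.

In the rest of this section and in the next one, $k$ and the code are fixed. We consider an assembly of a component whose outputs are numbered $1,\dots,n$, and whose inputs are divided into groups called \emph{ports}. The inputs of a port are also numbered $1,\dots,n$, and we call them its \emph{positions}.

Suppose that each copy $v$ outputs a word $c_v\in K$. We call $\mu(c_v)$ the \emph{message} of $v$. Through the links, a port $p$ receives the word
\[
r_p=L_p(\mathbf c)+s_p\in\F^n, \qquad\text{where } \mathbf c=(c_v)_v .
\]
Here $L_p$ is linear: its $j$-th coordinate is $c_u(i)$ if position $j$ is linked, with either sign, to output $i$ of copy $u$, and is $0$ if position $j$ is not linked to an output. The fixed vector $s_p$ marks the positions whose link is negated or is a fact.

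\begin{definition}
The \emph{reading} of $p$ is $\mu(r_p)$ if $r_p\in K$, and is $\void$ otherwise. The port $p$ is \emph{straight}, with \emph{source} $u$, if for at least $4n/5$ values of $j$ its position $j$ is linked, with either sign, to output $j$ of copy $u$. A port that is not straight is \emph{tangled}.
\end{definition}

Whether a port is straight depends only on the links. A straight port transmits the message of its source up to a fixed translation.

\begin{lemma}
\label{straight}
For each straight port, with source $u$, there is a vector $\Delta\in\F^k$ that depends only on its links, such that its reading is always either $\void$ or $\mu(c_u)+\Delta$.
\end{lemma}

\begin{proof}
If $r_p\in K$, then $r_p+c_u$ is a word of $K$ that agrees with $s_p$ on a fixed set of at least $4n/5$ positions. By (K1) there is at most one such word. Let $\Delta$ be its image under $\mu$ if it exists, and let $\Delta=0$ otherwise.
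\end{proof}

We call $\Delta$ the \emph{shift} of the port, and $\mu(c_u)+\Delta$ its \emph{nominal reading}. For a tangled port, on the other hand, about half of any freedom in the received word can be used to move that word out of the code.

\begin{lemma}
\label{tangled}
Let $p$ be tangled, let $S_v$ be a subspace of $K$ for each copy $v$, and let $W=L_p\bigl(\bigoplus_v S_v\bigr)$. Then $\dim(W\cap K)\le\frac12\dim W+\ell$.
\end{lemma}

\begin{proof}
Suppose first that at least $9n/10$ positions are linked to one copy $u$. Since $p$ is tangled, more than $n/10$ positions $j$ are linked to an output $\pi(j)\ne j$ of $u$. Color the digraph with arcs $j\to\pi(j)$ with three colors. One color class contains a set $J$ of $n/30$ of these positions, and $\pi(J)\cap J=\emptyset$. Then $W\cap K$ is contained in the space of (K3), so it has dimension at most $\ell$.

Otherwise, group the positions by the copy they are linked to, and let each remaining position form a group of its own. If some group has at least $n/10$ positions, let $J_1$ be that group. If not, let $J_1$ be a union of groups that has between $n/10$ and $n/5$ positions. In both cases $J_1$ and its complement $J_2$ have at least $n/10$ positions each, and no copy is linked to both. Hence $W=W_1\oplus W_2$, where $W_i$ is supported on $J_i$. The projection of $W\cap K$ to $W_i$ has a kernel of dimension at most $\ell$, because that kernel consists of words of $K$ that vanish on $J_i$. So $\dim(W\cap K)\le\min(\dim W_1,\dim W_2)+\ell$.
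\end{proof}

\section{Feedback through tangled ports}

Suppose that the message of each copy is dictated by the reading of one port. If these ports are straight, the requirements may contradict each other, just as in an odd cycle. We now show that this cannot happen if they are tangled, whatever the requirements are.

\begin{theorem}
\label{untangle}
Let $F$ be a set of tangled ports. Suppose that each copy $v$ is given either a fixed message, or a port $p(v)\in F$ and a function $h_v:\F^k\cup\{\void\}\to\F^k$. Then there are words $c_v\in K$ such that the message of each $v$ is the fixed one in the first case, and is the value of $h_v$ on the reading of $p(v)$ in the second case. These words can be found in polynomial time.
\end{theorem}

\begin{proof}
We use induction on $|F|$. If $F=\emptyset$, the claim follows from the surjectivity of $\mu$. Let $F\ne\emptyset$. Say that an output is \emph{read by} a set of ports if it occurs in a link of one of them. Call a copy \emph{exposed} if at least $2\ell+3$ of its outputs are read by $F$.

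\medskip\noindent
\emph{Case 1: there is $p\in F$ such that no copy $v$ with $p(v)=p$ is exposed.}
Give these copies arbitrary fixed messages, and apply the induction hypothesis to $F\setminus\{p\}$. This determines a reading of $p$. By (K2), each word $c_v$ with $p(v)=p$ can now be replaced by a word that has the required message and agrees with $c_v$ on all outputs read by $F$. No reading of a port in $F$ changes, so all the requirements hold.

\medskip\noindent
\emph{Case 2: each $p\in F$ equals $p(v)$ for some exposed $v$.}
For $G\subseteq F$, let $S_v(G)$ be the space of the words of $K_0$ that vanish on the outputs of $v$ read by $G$. Put
\[
S(G)=\bigoplus_v S_v(G),\qquad \rho(G)=\dim S(\emptyset)-\dim S(G).
\]
Adding an element of $S(G)$ to $\mathbf c$ changes no message, and changes no reading of a port in $G$.

There are at least $|F|$ exposed copies, so (K2) gives $\rho(F)\ge(2\ell+3)|F|$. Choose $G\subseteq F$ that minimizes $\rho(G)-(2\ell+2)|G|$. This quantity is zero for $\emptyset$ and positive for $F$, so $G\ne F$. By minimality,
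\begin{equation}
\label{surplus}
\rho(G\cup H)-\rho(G)\ge(2\ell+2)|H| \qquad\text{for all } H\subseteq F\setminus G.
\end{equation}

We will make all the ports in $F\setminus G$ read $\void$. For such a port $p$, let $U_p$ be the space of the linear forms $\mathbf g\mapsto z\cdot L_p(\mathbf g)$ on $S(G)$, where $z$ ranges over the dual code $K^\perp$. We claim that these spaces satisfy Rado's condition.

Let $H=\{p_1,\dots,p_q\}\subseteq F\setminus G$. Put $G_i=G\cup\{p_1,\dots,p_i\}$ and $W_i=L_{p_i}(S(G_{i-1}))$. The kernel of $L_{p_i}$ on $S(G_{i-1})$ is $S(G_i)$, so $\dim W_i=\rho(G_i)-\rho(G_{i-1})$. All forms in $U_{p_1}+\dots+U_{p_{i-1}}$ vanish on $S(G_{i-1})$. The restrictions to $S(G_{i-1})$ of the forms in $U_{p_i}$ make up a space of dimension
\[
\dim W_i-\dim(W_i\cap K)\ \ge\ \tfrac12\dim W_i-\ell,
\]
by Lemma~\ref{tangled}. Adding $U_{p_i}$ therefore raises the dimension of the sum by at least this amount. Summing over $i$ and using (\ref{surplus}), we obtain
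\[
\dim\sum_{p\in H}U_p\ \ge\ \tfrac12\bigl(\rho(G\cup H)-\rho(G)\bigr)-\ell q\ \ge\ q .
\]
This proves the claim. By Rado's theorem there are $z_p\in K^\perp$, for $p\in F\setminus G$, such that the forms $\mathbf g\mapsto z_p\cdot L_p(\mathbf g)$ are linearly independent on $S(G)$.

Give each copy $v$ with $p(v)\in F\setminus G$ the fixed message $h_v(\void)$, and apply the induction hypothesis to $G$. Let $\mathbf c$ be the result, and let $r_p$ be the words received under $\mathbf c$. By linear independence there is $\mathbf g\in S(G)$ such that
\[
z_p\cdot\bigl(r_p+L_p(\mathbf g)\bigr)=1\qquad\text{for all } p\in F\setminus G .
\]
Under $\mathbf c+\mathbf g$ every port in $F\setminus G$ reads $\void$, while all messages and all readings in $G$ are the same as under $\mathbf c$. So $\mathbf c+\mathbf g$ meets all the requirements.

\medskip
As for the running time, each case makes one recursive call on a smaller set of ports. The function $\rho$ is submodular, since $\rho(G)$ is the rank on $S(\emptyset)$ of the coordinate forms of the outputs read by $G$. Thus $G$ and the $z_p$ can be found by the algorithms of Section~\ref{tools}. The rest is Gaussian elimination.
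\end{proof}

\section{Computations on a ring}

We now describe the structures on which the instances of a search problem will be laid out. They are simple enough for any deviation from them to be signalled through handles.

\begin{definition}
A \emph{coil} is a triple $(N,w,\lambda)$, where $1\le w\le N$ and the labeling $\lambda:\Z_N\to\{0,1,\#\}$ takes the value $\#$ at most once. Let $\Omega$ be a finite set and let $\Gamma\subseteq\Omega^3\times\{0,1,\#\}$. A \emph{run} on the coil is a map $d:\Z_N\to\Omega$ such that $(d(v),d(v-1),d(v-w),\lambda(v))\in\Gamma$ for all $v$.
\end{definition}

\begin{lemma}
\label{coil}
From an NP search problem $Q$ one can construct $\Omega$ and $\Gamma$ such that the following can be done in polynomial time.
\begin{enumerate}
\item[(a)] Given any coil, compute either a run or an instance $x$ of $Q$. In the second case, compute a run from any given solution of $x$.
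\item[(b)] Given an instance $x$, compute a coil with $N$ odd and $\lambda(0)=\#$, and decode each of its runs into a solution of $x$. Every solution of $x$ arises in this way.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\langle x\rangle$ for the string $1^{|x|}0x$. Take a deterministic Turing machine $T$ with one tape, infinite to the right, whose cells initially hold an upper and a lower bit each. The head starts on the first cell and never moves to the left of it. The machine first scans for a prefix $\langle x\rangle$ of the upper track, and does not reject before it has found one. It then rejects if and only if the lower track does not begin with $\langle y\rangle$ for a solution $y$ of $x$. We can arrange that it halts within $q(|x|)$ steps, for a polynomial $q$ that also bounds the lengths of $\langle x\rangle$ and $\langle y\rangle$.

Let $\Sigma$ consist of the tape symbols, the pairs of a machine state and a tape symbol, and a new symbol called \emph{wall}. Let $\delta:\Sigma^3\to\Sigma$ give the next content of a cell from the contents of its left neighbor, itself and its right neighbor. A wall always remains a wall, a head that moves onto a wall disappears, and a halted configuration does not change.

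An element $d\in\Omega$ has a label field $\lambda_d$, a bit $f_d$, and three fields $s^-_d,s_d,s^+_d\in\Sigma$. We put $(d,\alpha,\beta,\lambda)$ in $\Gamma$ if the following conditions hold.
\begin{enumerate}
\item $\lambda_d=\lambda$, $s^-_d=s_\alpha$ and $s_d=s^+_\alpha$.
\item $f_d=1$ if and only if either $\lambda=\#$, or both $f_\alpha=1$ and $\lambda_\beta\ne\#$.
\item If $\lambda=\#$, then $s_d$ is a wall.
\item If $\lambda\ne\#$ and $f_d=1$, then $s_d$ is an initial cell with upper bit $\lambda$ and an arbitrary lower bit. It carries the head, in the initial state, exactly when $\lambda_\alpha=\#$.
\item If $f_d=0$, then $s_d=\delta(s^-_\beta,s_\beta,s^+_\beta)$.
\item $s_d$ does not contain the rejecting state.
\end{enumerate}

A coil without $\#$ has a run in which all bits $f$ are $0$ and all symbols are walls. In any other coil we may rotate the indices so that $\lambda(0)=\#$. Condition 1 says that $s^-$ and $s^+$ repeat the symbols at $v-1$ and $v+1$. Condition 2 says that $f=1$ exactly at $0,\dots,w-1$. Cut $0,\dots,N-1$ into rows of length $w$, the last one possibly incomplete. Conditions 3--5 then say that row $i$ consists of a wall followed by the configuration of $T$ after $i$ steps on a tape of $w-1$ cells. The upper track of that tape is $\lambda(1)\cdots\lambda(w-1)$, and the lower track is arbitrary. So the runs correspond to the lower tracks on which $T$ does not reject within the available rows.

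For (a), if the upper track has no prefix of the form $\langle x\rangle$, then any lower track gives a run. Otherwise we return $x$. Given a solution $y$, we take as lower track the first $w-1$ bits of $\langle y\rangle00\cdots$. Until its head disappears, $T$ behaves as it would on an infinite tape that holds all of $\langle y\rangle$. Hence it does not reject.

For (b), let $w=2q(|x|)+3$ and $N=w^2$, and let the labels be $\#\langle x\rangle00\cdots0$. The whole computation fits in the coil. So the runs correspond to the lower tracks that begin with $\langle y\rangle$ for a solution $y$ of $x$.
\end{proof}

\section{States and admissibility}
\label{component}

We can now define the component $\CC_Q$ for an NP search problem $Q$. It has two ports, $A$ and $B$. In the intended use, the copies are the elements of a coil, and copy $v$ reads $v-1$ on $A$ and $v-w$ on $B$.

The set $D$ of \emph{states} is the disjoint union of four sets, which we call the \emph{kinds} of states. For each kind we say when a state $d$ is \emph{admissible} for a triple $(\alpha,\beta,\lambda)$. Here $\alpha$ and $\beta$ are the states seen on $A$ and $B$, and $\lambda\in\{0,1,\#\}$ is a label. Subscripts denote the fields of $\alpha$ and $\beta$.

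\begin{itemize}
\item There are two \emph{idle} states. An idle state $d$ is admissible if $d\ne\alpha$.

\item A \emph{color} state is a pair $(e,\kappa)$ of a parity $e\in\{0,1\}$ and a color $\kappa\in\{1,\dots,6\}$. It is admissible if all of the following hold:
\begin{itemize}
\item $\alpha$ is a color state;
\item $\kappa=\kappa_\alpha$ or $\lambda=\#$;
\item $e\ne e_\alpha$, or $\kappa\ne\kappa_\alpha$, or $\beta$ is not a color state of color $\kappa$.
\end{itemize}

\item A \emph{mark} state is a tuple $(e,m,m^A,m^B)$ of four bits, where $e$ is again called the parity. It is admissible if all of the following hold:
\begin{itemize}
\item $\alpha$ and $\beta$ are mark states;
\item $m^A=m_\alpha$ and $m^B=m_\beta$;
\item $e\ne e_\alpha$ or $m^B_\alpha\ne m^A_\beta$.
\end{itemize}

\item The \emph{work} states are the elements of the set $\Omega$ of Lemma~\ref{coil}. A work state $d$ is admissible if $\alpha$ and $\beta$ are work states and $(d,\alpha,\beta,\lambda)\in\Gamma$.
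\end{itemize}

Around a ring of odd length, the conditions $e\ne e_\alpha$ form an odd cycle. The alternatives listed next to them play the role of its handles.

Let $k=|D|+3$, and take the code of Lemma~\ref{code}. Name the standard basis vectors of $\F^k$ as $[d]$ for $d\in D$ and $[\lambda]$ for $\lambda\in\{0,1,\#\}$. A reading is \emph{legible} if it has the form $[d]+[\lambda]$. In that case it \emph{shows} the state $d$ and the label $\lambda$. In particular, $\void$ is not legible.

\begin{definition}
\label{cq}
The component $\CC_Q$ is $\CC(R)$, where the inputs form two ports $A$ and $B$, there are $n$ outputs, and $R$ is defined as follows. The output must be a word of $K$ with message $[d]$ for some state $d$, called the state of the copy. Furthermore, if both readings are legible, with $A$ showing $\alpha$ and $\lambda$ and with $B$ showing $\beta$, then $d$ must be admissible for $(\alpha,\beta,\lambda)$.
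\end{definition}

Notice that a copy never outputs a label. Labels are produced by the pattern of negations in the links. We call a straight port \emph{faithful}, with label $\lambda$, if its shift is $[\lambda]$. Its nominal reading then shows the state of its source and the label $\lambda$. Any other straight port is \emph{distorting}.

\begin{lemma}
\label{distort}
For each distorting port there is a set of at most two states with the following property. Whenever the nominal reading is legible, this set contains both the state of the source and the state that is shown.
\end{lemma}

\begin{proof}
Suppose that $[d]+\Delta=[d']+[\lambda]$. Since $\Delta\ne[\lambda]$, we have $d\ne d'$. Thus $\Delta=[d]+[d']+[\lambda]$ determines the pair $\{d,d'\}$.
\end{proof}

\section{Consistency by construction: Main Result}

\begin{theorem}
\label{main}
From any NP search problem $Q$ one can effectively construct a component $\CC_Q$ such that the following can be done in polynomial time, for fixed $Q$.
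\begin{enumerate}
\item[(i)] Given an instance $x$ of $Q$, compute an assembly $\Pi_x$ of $\CC_Q$, and decode each stable model of $\Pi_x$ into a solution of $x$. Every solution of $x$ arises in this way.
\item[(ii)] Given any assembly $\Pi$ of $\CC_Q$, compute a list of instances of $Q$, and compute a stable model of $\Pi$ from any given list of solutions of these instances.
\end{enumerate}
In particular, $\CC_Q$ is consistent by construction if and only if $Q$ is total.
\end{theorem}

\begin{proof}
The construction in Section~\ref{component} is effective. By Lemma~\ref{relation}, a stable model of an assembly is the same thing as a choice of output words that satisfies Definition~\ref{cq} at every copy.

\medskip\noindent
(i) Let $(N,w,\lambda)$ be the coil given by Lemma~\ref{coil}(b), and take one copy for each $v\in\Z_N$. For each label $\lambda'$ fix a word $t_{\lambda'}\in K$ with $\mu(t_{\lambda'})=[\lambda']$. Link position $j$ of port $A$ of $v$ to output $j$ of $v-1$, with a negation exactly when $t_{\lambda(v)}(j)=1$. Link port $B$ of $v$ to the outputs of $v-w$ in the same way. If the copies have states $d(v)$, then both ports of $v$ are legible. Port $A$ shows $d(v-1)$ and $\lambda(v)$, and port $B$ shows $d(v-w)$.

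Consider a stable model. A state that is not idle is admissible only if $\alpha$ is of the same kind. Hence all copies have states of one kind.
\begin{itemize}
\item They are not idle, because the two idle states would have to alternate, and $N$ is odd.
\item They are not color states. The color cannot change from $v-1$ to $v$ for $v=1,\dots,N-1$, so all copies would have one color. The parities would then have to alternate.
\item They are not mark states. At each $v$, both $m^B_\alpha$ and $m^A_\beta$ would equal the bit $m$ of the copy $v-w-1$. Again the parities would have to alternate.
\end{itemize}
So all states are work states, and they form a run, which we decode into a solution of $x$. Conversely, every run yields a stable model, by choosing for each copy any word with the required message.

\medskip\noindent
(ii) Draw an arc from each copy whose port $A$ is straight to the source of that port. Call the connected components of the underlying undirected graph \emph{clusters}. All out-degrees are at most one. So a cluster contains either exactly one copy whose port $A$ is tangled, called its \emph{root}, or exactly one directed cycle, called its \emph{ring}, but not both.

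In each cluster we will select at most one tangled port, and prescribe the states of all copies of the cluster as functions of its reading. If no port is selected, the states will be fixed. Theorem~\ref{untangle}, with $F$ the set of selected ports, then provides output words that realize all the prescriptions. It remains to choose the prescriptions so that Definition~\ref{cq} holds. In checking this we may assume that every straight port has its nominal reading. Indeed, by Lemma~\ref{straight} the only alternative is $\void$, and then the copy that owns the port may have any state.

\smallskip
\emph{Copies outside the rings.} In a cluster with a root, we select port $A$ of the root. The root takes an idle state that is not shown by the reading of this port. Every other copy outside the rings, in order of distance from its root or ring, takes an idle state that is not shown by the nominal reading of its port $A$. All these copies satisfy Definition~\ref{cq}, whatever they read on $B$.

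\smallskip
\emph{Copies on a ring.} Identify the ring with $\Z_N$, in such a way that port $A$ of $v$ has source $v-1$. By \emph{breaking the parity at $v_0$} we mean giving the parity $i\bmod 2$ to the copy $v_0+i$, for $0\le i<N$. Then every copy except possibly $v_0$ differs in parity from its predecessor. We apply the first of the following cases that fits.

\begin{enumerate}
\item \emph{Some port $A$ on the ring is distorting.} Cut the ring into segments, each beginning at a copy whose port $A$ is distorting and ending just before the next such copy. Give the copies of a segment color states with alternating parities and a common color in $\{1,2,3\}$. By Lemma~\ref{distort}, this color can be chosen so that the port $A$ that follows the segment is not legible. So the first copy of each segment may have any state, and the states of the other copies are admissible.

In the remaining cases all ports $A$ on the ring are faithful, and we write $\lambda(v)$ for their labels.

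\item \emph{Two distinct copies $v_0,v_1$ have the label $\#$.} Give color $1$ to $v_0,\dots,v_1-1$ and color $2$ to the other copies, and break the parity at $v_0$. The color changes only at copies labeled $\#$, and it does change at $v_0$. So all states are admissible.

\item \emph{Port $B$ of some $v_0$ is not a faithful port with its source on this ring.} Give all copies of the ring one color $\kappa$, and break the parity at $v_0$. We only have to ensure that port $B$ of $v_0$ does not show a color state of color $\kappa$.
\begin{enumerate}
\item If this port is distorting, then it can show at most two states, by Lemma~\ref{distort}. Choose $\kappa\in\{1,2,3\}$ so as to avoid their colors.
\item If it is tangled, we select it. Let $\kappa=2$ if its reading shows a color state of color $1$, and let $\kappa=1$ otherwise.
\item Otherwise it is faithful, and its source $u$ is not on this ring. We treat all rings of this type together. Draw an arc from each of them to the ring that contains its copy $u$, if there is one and it is also of this type. Color the resulting digraph properly with the colors $4,5,6$, and let $\kappa$ be the color of the ring. These three colors are used nowhere else, so the state of $u$ is not a color state of color $\kappa$.
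\end{enumerate}

In the remaining cases port $B$ of each $v$ is faithful and has a source $b(v)$ on the ring.

\item \emph{We have $b(v_0-1)\ne b(v_0)-1$ for some $v_0$.} Use mark states. Let $m(v)=1$ exactly for $v=b(v_0-1)$. Put $m^A(v)=m(v-1)$ and $m^B(v)=m(b(v))$, and break the parity at $v_0$. At $v_0$ we have $m^B_\alpha=m(b(v_0-1))=1$ and $m^A_\beta=m(b(v_0)-1)=0$. So all states are admissible.

\item \emph{None of the above.} Then $b(v)=v-w$ for all $v$ and some $w\in\{1,\dots,N\}$, so $(N,w,\lambda)$ is a coil. Apply Lemma~\ref{coil}(a). If it returns an instance of $Q$, add this instance to the list, and use the given solution to obtain a run. The run provides admissible work states.
\end{enumerate}

Each cluster has at most one selected port, and its states depend only on the reading of that port. So Theorem~\ref{untangle} applies and yields a stable model. The list of instances depends only on the links, and every step takes polynomial time.

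\medskip
Finally, if $Q$ is total, then every assembly is consistent by (ii). If an instance $x$ has no solution, then $\Pi_x$ is inconsistent by (i).
\end{proof}

Negated links are not essential for part (i). If the atoms $\bar o$ of $\CC_Q$ are also declared to be outputs, then the links $i\ar\bar o$ and $i\ar\no\bar o$ have the same effect as $i\ar\no o$ and $i\ar o$ respectively. The theorem holds for this variant as well, and $\Pi_x$ can then be built from positive links only.

\section{Usefulness of the results}

\subsection{Defining classes of consistent programs}

A syntactic class of consistent programs usually comes with a global condition that the programmer has to maintain, such as the absence of odd cycles. Any efficiently checkable condition of this sort can be absorbed into one component.

\begin{corollary}
Let $\mathcal P$ be a class of consistent programs that can be recognized in polynomial time. There is a component, consistent by construction, such that every $\Pi\in\mathcal P$ can be translated in polynomial time into one of its assemblies. A polynomial-time map sends the stable models of that assembly onto those of $\Pi$.
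\end{corollary}

\begin{proof}
Let the solutions of a program in $\mathcal P$ be its stable models, and let every other instance have the empty string as its solution. This is a total NP search problem, and Theorem~\ref{main} applies.
\end{proof}

The resulting assembly stays consistent when copies are added or removed, and when links are redirected, negated or deleted.

\subsection{The cost of finding a guaranteed stable model}

For a library $\LL$, let $\SM(\LL)$ be the problem of finding a stable model of an assembly, given as a list of copies and links. Strings that describe no assembly stand for the empty one.

\begin{theorem}
\label{exact}
Up to equivalence, the problems $\SM(\LL)$ with $\LL$ consistent by construction are exactly the problems $Q^*$ with $Q\in\mathrm{TFNP}$. Libraries with one component suffice.
\end{theorem}

\begin{proof}
Let $Q$ be total. Then $\SM(\{\CC_Q\})$ reduces to $Q^*$ by Theorem~\ref{main}(ii). For the other reduction, map a list of instances to the disjoint union of the assemblies $\Pi_x$, and use Theorem~\ref{main}(i).

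Conversely, let $\LL$ be consistent by construction. Stability can be checked in polynomial time, so $\SM(\LL)\in\mathrm{TFNP}$. A disjoint union of assemblies is an assembly, so $\SM(\LL)$ is equivalent to $\SM(\LL)^*$.
\end{proof}

\begin{corollary}
For each of the classes $\mathrm{PLS}$, $\mathrm{PPA}$ and $\mathrm{PPAD}$ there is a component $\CC$, consistent by construction, such that $\SM(\{\CC\})$ is complete for the class. There is also one for which $\SM(\{\CC\})$ is equivalent to finding the prime factorization of a positive integer.
\end{corollary}

\begin{proof}
The three classes have complete problems and are closed under polynomial-time Turing reductions \citep{BJ12}. Hence $Q^*$ is complete whenever $Q$ is. A list of integers can be factored by factoring their product. Now apply Theorem~\ref{exact}.
\end{proof}

One may ask whether a single library could serve all purposes. This turns out to be a well-known open question in another form.

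\begin{corollary}
Among the libraries that are consistent by construction, there is one to whose problem $\SM(\LL)$ the problems of all the others reduce if and only if $\mathrm{TFNP}$ has a complete problem.
\end{corollary}

\begin{proof}
Every $Q\in\mathrm{TFNP}$ reduces to $\SM(\{\CC_Q\})$, so such a problem $\SM(\LL)$ is complete for TFNP. Conversely, if $Q$ is complete, then $\LL=\{\CC_Q\}$ has the required property.
\end{proof}

\subsection{Checking libraries}

The consistency of one ground program can be characterized through its cycles and handles. No effective characterization exists for libraries.

\begin{theorem}
\label{undec}
The set of components that are consistent by construction is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
Its complement is recursively enumerable, since one can search for an inconsistent assembly. For hardness, take a Turing machine $T$. Let $Q_T$ be the problem in which $x$ has the empty string as its only solution if $T$ does not halt on the empty input within $|x|$ steps, and has no solution otherwise. The component $\CC_{Q_T}$ can be computed from $T$. By Theorem~\ref{main}, it is consistent by construction exactly when $T$ never halts.
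\end{proof}

Thus no computable function of a component bounds the size of its smallest inconsistent assembly. Also, every sound and recursively enumerable criterion misses some component $\CC_{Q_T}$ that is consistent by construction. This is so even though, by Theorem~\ref{main}(ii), stable models of the assemblies of that component can be found in polynomial time.

\subsection{Generalizing the links}

The components built here are very large, and the results are statements about expressive power rather than a practical encoding. They also depend on links having at most one literal, which is used in Lemmas~\ref{straight} and~\ref{tangled} and in Theorem~\ref{untangle}.

Some restriction on links is unavoidable. Suppose that no single set of outputs is an answer to every set of inputs. With arbitrary rules as links, one can then feed each set of outputs back as a set of inputs to which it is not an answer, and the resulting program is inconsistent. We do not know whether Theorem~\ref{main} still holds when each input may be defined by arbitrary rules over a bounded number of outputs.

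\end{document}
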